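# The Number of Projections Needed for Robust Sparse Mean Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A standard way to estimate a multivariate mean robustly is to solve a univariate problem along every direction of a cover of the sphere. For an $s$-sparse mean in $\mathbb R^p$ this takes $(ep/s)^{\Theta(s)}$ directions. We show that, for distributions with bounded $2k$-moments, $(ep/s)^{\Theta(\sqrt s)}$ fixed directions are necessary and sufficient, both for optimal bias in Huber's model and for sub-Gaussian deviations in the heavy-tailed model. The lower bound allows the estimator to see the whole distribution of each projection. Below the threshold we give upper and lower bounds on the bias. They match for dense means and for very sparse means, and the rates in these two cases differ.

## 1 Introduction

Robust mean estimation is well understood on the real line, and many multivariate estimators are built by reduction to that case. One projects the data onto fixed directions, analyzes each projection separately, and reconciles the answers. We ask how many directions such a reduction needs.

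**Two Models of Robustness.** In the heavy-tailed model we observe $n$ samples from a distribution $P$ with only $2k$ bounded moments. The goal is to estimate its mean $\mu$, with probability $1-\delta$, as accurately as if $P$ were Gaussian. In Huber's model the samples come from
$$P_\epsilon=(1-\epsilon)P+\epsilon Q,$$
where $Q$ is arbitrary. The best error as $n\to\infty$, called the bias, is then of order $\epsilon^{1-1/(2k)}$.

**Directional Estimators.** Prasad, Balakrishnan and Ravikumar [1, Section 4.3], following [2, 3], treat both models with one estimator. They compute a robust mean along each direction of a $1/2$-cover and return the vector that best fits these values. The cover has up to $5^p$ elements in general, and $(ep/s)^{\Theta(s)}$ elements when $\mu$ is $s$-sparse. Later optimal estimators of this type also use a cover or the whole sphere [4; 5, Appendix G].

**Contributions.** We determine how far this reduction can be improved.

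- The exponent $s$ can be lowered to $\sqrt s$, keeping both the optimal bias and the sub-Gaussian deviation. The directions do not depend on $n$, $\epsilon$ or $\delta$.
- In neither model can it be lowered further, whatever the directions and however the projections are combined.
- With $N$ directions, where $N$ exceeds a fixed power of $p$, the optimal bias at constant $\epsilon$ is of order $\max\{1,\sqrt s\log(ep/s)/\log N\}$. We also find the sharp dependence on $\epsilon$ for dense and for very sparse means.

**Related Works.** The closest study of the number of directions is by Briend, Lugosi and Oliveira [6]. They show that the random Tukey depth needs $e^{\Omega(p)}$ directions to approximate intermediate depths, which concerns one particular rule for combining projections. Efficient robust estimators such as [5, 7] use the joint sample and are outside the class studied here.

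Several of our tools come from elsewhere. The lower bound adapts the Bourgain–Milman proof of Pisier's inequality [8]. The exponent $\sqrt s$ has a precedent in Bourgain's example for that inequality [9], and [10] explains both. Dagan and Feldman [11] used moment-matched mixtures of product measures against non-adaptive statistical queries. Our sparse construction is a generating-function form of the unitary in the quantum mean estimator of Kothari and O'Donnell [12]. Approximating a mixture of ridge functions by sampling goes back to Maurey and Barron [13].

**Notation and some definitions.** Fix integers $k\ge1$ and $1\le s\le p$. Let $\mathcal P$ be the class of distributions on $\mathbb R^p$ with $s$-sparse mean $\mu$, covariance $\Sigma\preceq I$, and
$$\mathbb E\langle v,x-\mu\rangle^{2k}\le C_{2k}(v^T\Sigma v)^k\quad\text{for all }v.$$
Here $C_{2k}$ is a fixed, sufficiently large constant. The case $s=p$ is the dense problem. All constants, including those hidden in $\lesssim$ and $\asymp$, depend only on $k$.

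Throughout, $N\ge ep/s$ and $U$ is a nonempty set of at most $N$ unit vectors. The *$U$-marginals* of a measure are its images under the maps $x\mapsto\langle u,x\rangle$, $u\in U$. The best bias obtainable from them is
$$\mathrm{Bias}(U)=\inf_T\sup_{P\in\mathcal P,\,Q}\big\|T(U\text{-marginals of }P_\epsilon)-\mu(P)\big\|_2 .$$
Given a sample, a *$\tau$-accurate input* is a family of distribution functions $(F_u)_{u\in U}$, each uniformly within $\tau$ of the empirical distribution function along $u$. We allow an arbitrarily small tolerance because exact projections of a finite set can reveal the points themselves.

Our results are stated in terms of
$$\ell=\min\Big\{\sqrt s,\ \frac{\log N}{\log(ep/s)}\Big\},\qquad \kappa=\frac{\sqrt s}{\ell},$$
$$\Phi(\epsilon)=(\kappa\epsilon)^{1-\frac1{2k}}+\kappa\epsilon,\qquad \Psi(\epsilon)=\sqrt s\,\Big(\frac{\epsilon}{\ell^2}\Big)^{1-\frac1{2k}}.$$

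## 2 Lower Bounds

Suppose we perturb $s$ randomly placed coordinates of a Gaussian by an amount $\rho$. We show that, up to a small remainder, the $U$-marginals depend on $\rho$ through a polynomial of degree about $\ell$. A bounded polynomial of this degree has slope $O(\ell)$ in the interior of an interval and $O(\ell^2)$ at an endpoint. These two facts lead to $\Phi$ and $\Psi$ respectively.

### 2.1 Huber's $\epsilon$-contamination

**Theorem 1.** *For every $U$ and $\epsilon\in(0,1/2]$ there are $P_\pm\in\mathcal P$ and $Q_\pm$ such that the mixtures $(1-\epsilon)P_\pm+\epsilon Q_\pm$ have identical $U$-marginals and*
$$\|\mu(P_+)-\mu(P_-)\|_2\gtrsim\Phi(\epsilon).$$
*In particular, $\mathrm{Bias}(U)\gtrsim\Phi(\epsilon)$. Both statements hold with $\Phi+\Psi$ in place of $\Phi$ if*
$$\log(p/s)\ge C\big(\log s+(\ell^2/\epsilon)^{1/k}\big).\tag{1}$$

**Remark:** Restricting an estimator to $N$ directions thus acts like multiplying the contamination level by at least $\kappa$. The marginals agree exactly, so no choice of univariate estimator avoids this loss.

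### 2.2 Heavy-Tailed Estimation

The distributions $Q_\pm$ have controlled moments. They can therefore be hidden in the tails of $P_\pm$, which gives a lower bound without contamination.

**Theorem 2.** *Fix $U$, $\tau>0$ and $a\in(0,1]$. Let $n$ be sufficiently large and $\delta=e^{-an}$. For every estimator $\widehat\theta((F_u)_{u\in U})$ there is $P\in\mathcal P$ such that, with probability greater than $\delta$ over $n$ samples from $P$, some $\tau$-accurate input gives*
$$\|\widehat\theta-\mu\|_2\gtrsim\Phi\Big(\frac{a}{\log(e\kappa)}\Big).$$

**Remark:** The sub-Gaussian error in this regime is $O(\sqrt a)$. At fixed $a$, attaining it forces $\kappa=O(1)$, that is, $\log N=\Omega(\sqrt s\log(ep/s))$.

## 3 Matching Estimators

We use the directions in $U$ to simulate those of a full cover. Let $V$ consist of a $1/2$-cover of the unit sphere on each set of $\min\{2s,p\}$ coordinates, chosen so that $\log|V|\lesssim s\log(ep/s)$.

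A *$U$-ridge sum* is a function $f(y)=\sum_{u\in U}\psi_u(\langle u,y\rangle)$. Its *variation* is the sum of the total variations of the $\psi_u$. The mean of any shift and dilation of $f$ can be computed from the $U$-marginals. For each $v\in V$ we construct a bounded ridge sum that behaves like $\langle v,y\rangle$ on clean data. Put
$$\Gamma=\kappa^{2k-1}+\kappa^{2k}\ell^{2-2k}\,\mathbb I\{s<p\}.$$

**Lemma 1.** *If $N\ge(2p)^C$, there is a set $U$ of at most $N$ directions, containing the coordinate axes, with the following property. For each $v\in V$ there are a $U$-ridge sum $f_v$ of variation at most $N$ and a vector $v'$ with $\|v'-v\|_1\le1/100$, such that $|f_v|\lesssim1$ and*
$$\mathbb E|f_v(Y)-\langle v',Y\rangle|\lesssim\Gamma\lambda^{2k}+A(A+\kappa\lambda)^{2k-1}$$
*whenever $A\ge0$, $\max_j\|Y_j\|_{L^{2k}}\le\lambda$ and $\|\langle v,Y\rangle\|_{L^{2k}}\le\lambda+A$.*

For a small constant $c_0$ and a large constant $C_1$, set
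$$\alpha_0=\frac{s\log(ep/s)+\log(1/\delta)}n,\qquad\alpha=\epsilon+\alpha_0,$$
$$\lambda_*=\min\Big\{\Big(\frac\alpha\Gamma\Big)^{\frac1{2k}},\frac{c_0}\kappa\Big\},\qquad\Delta=C_1\Big(\sqrt{\alpha_0}+\frac\alpha{\lambda_*}\Big),\qquad\Delta_t=12\sqrt s\,2^{-t}.$$

> **Algorithm 1: Simulated Cover Estimator**
>
> 1. Let $\Theta$ be the set of $s$-sparse vectors within $\ell_\infty$-distance $4$ of the coordinatewise median. Return $0$ if $\Theta$ is empty. Otherwise pick $\theta_0\in\Theta$ and set $t=0$.
> 2. If $\Delta_t\le\Delta$, return $\theta_t$.
> 3. Round $\theta_t$ toward zero to a point $\bar\theta_t\in(\Delta_t/\sqrt s)\mathbb Z^p$. Set $\lambda_t=\min\{\lambda_*,c_0/\Delta_t\}$.
> 4. For $v\in V$, let $m_v=\langle v,\bar\theta_t\rangle+\lambda_t^{-1}\widehat{\mathbb E}f_v(\lambda_t(x-\bar\theta_t))$, where $\widehat{\mathbb E}$ is computed from the input $(F_u)$.
> 5. Let $\theta_{t+1}\in\arg\min_{\theta\in\Theta}\max_{v\in V}|\langle v,\theta\rangle-m_v|$. Increase $t$ by one and go to Step 2.

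**Theorem 3.** *Let $N\ge(2p)^C$, $\delta\in(0,1/2]$ and $\alpha\le c$. Given $n$ samples from $P_\epsilon$ with $P\in\mathcal P$, with probability at least $1-\delta$, Algorithm 1 satisfies*
$$\|\widehat\theta-\mu\|_2\lesssim\sqrt{\alpha_0}+\Phi(\alpha)+\Psi(\alpha)\,\mathbb I\{s<p\}$$
*on every $(\alpha/N)$-accurate input.*

Combining Theorems 1 and 3 locates the threshold.

**Corollary 1.** *Under the conditions of Theorem 3, $(ep/s)^{C\sqrt s}$ directions suffice for*
$$\|\widehat\theta-\mu\|_2\lesssim\epsilon^{1-\frac1{2k}}+\sqrt{\frac{s\log(ep/s)+\log(1/\delta)}n}.$$
*Conversely, if $\mathrm{Bias}(U)\le K\epsilon^{1-1/(2k)}$ for some $\epsilon\in(0,1/2]$, then $\log N\gtrsim K^{-2}\sqrt s\log(ep/s)$.*

**Remark:** For dense means, the $5^p$ directions of [1] become $e^{\Theta(\sqrt p)}$.

Next we consider budgets below the threshold. Let $\mathrm{Bias}_N=\inf_{|U|\le N}\mathrm{Bias}(U)$.

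**Corollary 2.** *For $N\ge(2p)^C$ and $0<\epsilon\le c$,*
$$\Phi(\epsilon)\lesssim\mathrm{Bias}_N\lesssim\Phi(\epsilon)+\Psi(\epsilon).$$
*In each regime of Table 1, $\mathrm{Bias}_N$ has the order shown.*

**Table 1: Optimal bias with $N$ directions**

| Regime | Order of $\mathrm{Bias}_N$ |
|---|---|
| $\epsilon=\Omega(1)$ | $\kappa$ |
| $\ell\ge s^{1/(4k-2)}$ | $\Phi(\epsilon)$ |
| Dense: $s=p$ | $\Phi(\epsilon)$ |
| Very sparse: (1) holds | $\Phi(\epsilon)+\Psi(\epsilon)$ |

**Discussion.** The last two rows show that neither bound in Corollary 2 can be improved in general. For bounded covariance ($k=1$) and $\kappa\epsilon\le1$, the optimal bias is $\sqrt{\kappa\epsilon}$ for dense means and $\kappa\sqrt\epsilon$ for very sparse means.

With polynomially many directions, $s=p$ and small $\alpha$, the term $\Phi(\alpha)$ is $p^{1/4}\alpha^{1/2}$ for $k=1$ and $p^{3/8}\alpha^{3/4}$ for $k=2$, up to logarithms. The same powers appear in the oracle pruning bounds of [1, Section 2].

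## 4 Conclusion

Reducing robust mean estimation to fixed univariate problems costs $(ep/s)^{\Theta(\sqrt s)}$ projections in both models of robustness. This is a statement about information. Algorithm 1 still enumerates $V$ and is not computationally efficient.

Two questions below the threshold remain open. One is how the term $\Psi$ fades between the very sparse and dense regimes. The other is the factor $\log(e\kappa)$ separating Theorems 2 and 3.

## A Proofs

### A.1 Proof of Theorem 1

Call a distribution *regular* if its mean is $s$-sparse, its covariance is $\succeq I/4$, and its centered $2k$-th moment in every unit direction is $\lesssim1$. Shrinking space by a constant factor puts regular distributions in $\mathcal P$ and preserves equality of marginals. So it suffices to construct regular $P_\pm$. By the Marcinkiewicz–Zygmund inequality, the moment condition holds for any product distribution whose coordinates have $2k$-th moments $\lesssim1$.

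Let $\gamma=\mathcal N(0,I_p)$ and let $h_d$ be the orthonormal Hermite polynomials. The space $\mathcal V_d=\mathrm{span}\{h_d(\langle u,\cdot\rangle):u\in U\}$ has dimension at most $N$ and lies in the degree-$d$ Hermite subspace of $L^2(\gamma)$. Let $\Pi$ be the orthogonal projection onto $\bigoplus_d\mathcal V_d$. This sum contains every bounded function of $\langle u,x\rangle$ for $u\in U$. Hence, for $r\in L^2(\gamma)$,
$$r\gamma\ \text{ and }\ (\Pi r)\gamma\ \text{ have the same }U\text{-marginals.}\tag{2}$$
Norms of functions in this subsection are Gaussian $L^2$ norms.

**Lemma 2.** *Let $\chi\in L^2(\mathcal N(0,1))$ have mean zero, and put $X_I=\prod_{j\in I}\chi(x_j)$ for $I\subseteq[p]$. Then $\sum_{|I|=m}\|\Pi X_I\|^2\le N\|\chi\|^{2m}$.*

*Proof.* The degree-$d$ component of $X_I$ is a combination of Hermite products that involve exactly the variables in $I$. As $I$ ranges over sets of size $m$, these components are therefore orthogonal. They have a common squared norm $n_d$, and $\sum_dn_d=\|\chi\|^{2m}$. By Bessel's inequality, the squared norms of their projections onto $\mathcal V_d$ sum to at most $n_d\dim\mathcal V_d$. Sum over $d$. ∎

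**Lemma 3.** *Let $D$ be odd and $0<\rho_0\le1/(4D)$. There is a signed measure $\nu$ on $[-\frac12,\frac12]$ such that $\int h\,d\nu=h(\rho_0)-h(-\rho_0)$ for all polynomials $h$ of degree at most $D$, and $\int(1+|D\rho|^{2k})\,d|\nu|\lesssim D\rho_0$.*

*Proof.* By the Hahn–Banach and Riesz theorems, it suffices to show that $|h(\rho_0)-h(-\rho_0)|\lesssim D\rho_0$ whenever $|h(\rho)|\le1+|D\rho|^{2k}$ on the interval.

The function $J(\rho)=\sin(D\arcsin2\rho)/(2D\rho)$ is an even polynomial of degree $D-1$. It satisfies $|J(\rho)|\le\min\{1,1/|2D\rho|\}$ and $J(\rho_0)\ge2/\pi$. So $hJ^{2k}$ has degree at most $(2k+1)D$ and is bounded by $2$.

Bernstein's inequality states that $|g'(\rho)|\le\deg(g)\sup|g|/\sqrt{1/4-\rho^2}$ for polynomials $g$ on this interval. Thus $|(hJ^{2k})'|\lesssim D$ on $[-\rho_0,\rho_0]$. Integrate and divide by $J(\rho_0)^{2k}$. ∎

**Random support.** Suppose first that $\kappa>1$. Take $s$ disjoint blocks of $B=\lfloor p/s\rfloor$ coordinates, and choose $j_i$ uniformly and independently in block $i$. For $T\subseteq[s]$ put $I(T)=\{j_i:i\in T\}$. Let $D$ be the least odd integer $\ge2\ell$, so that $D\asymp\ell$. Lemma 2 and the definition of $\ell$ give
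$$\sum_{|T|=m}\mathbb E\|\Pi X_{I(T)}\|^2\le N\big(\|\chi\|^2/B\big)^m,\qquad N\le(2eB)^{D/2}.\tag{3}$$

**The bound $\Phi$.** Take $\chi=\mathrm{sign}$ and independent random signs $\sigma_i$. For $|\rho|\le1/2$ define
$$G_\rho=\prod_{i=1}^s\big(1+\rho\,\sigma_i\,\mathrm{sign}(x_{j_i})\big)\,\gamma .$$
This is a regular product distribution with covariance $\succeq I/2$. Its mean is linear in $\rho$ and has norm $\asymp|\rho|\sqrt s\asymp\kappa D|\rho|$.

With $\nu$ from Lemma 3, let $c_m=\rho_0^m-(-\rho_0)^m-\int\rho^m\,d\nu$. Then $c_m=0$ for $m\le D$, and $|c_m|\lesssim D\rho_02^{-m}$. Expanding the product,
$$G_{\rho_0}-G_{-\rho_0}=\int G_\rho\,d\nu+r\gamma,\qquad r=\sum_Tc_{|T|}\Big(\prod_{i\in T}\sigma_i\Big)X_{I(T)}.$$
The random signs cancel all cross terms, so (3) gives
$$\mathbb E\|\Pi r\|^2\lesssim(D\rho_0)^2N\sum_{m>D}(4B)^{-m}\lesssim(D\rho_0)^2.$$
Fix positions and signs for which $\|\Pi r\|\lesssim D\rho_0$.

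If $\kappa=1$, we instead perturb a single coordinate and take $D=1$. Then $r=0$, and the mean of $G_\rho$ again has norm $\asymp\kappa D|\rho|$.

In both cases, by (2), the signed measure $Z=\int G_\rho\,d\nu+(\Pi r)\gamma$ has the same $U$-marginals as $G_{\rho_0}-G_{-\rho_0}$. In particular its positive and negative parts $Z^\pm$ have equal mass. Lemma 3 and the Cauchy–Schwarz inequality give, for unit $v$ and a constant $C'\ge4$,
$$|Z|(\mathbb R^p)\le C'D\rho_0,\qquad\int\langle v,x\rangle^{2k}\,d|Z|\lesssim D\rho_0\,\kappa^{2k}.$$

Given $\beta\in(0,1]$, take $\rho_0=\beta/(C'D)$. Define probability measures $S_\pm$ by $\beta S_\pm=Z^\mp+(\beta-Z^\mp(\mathbb R^p))\delta_0$. Then $G_{\rho_0}+\beta S_+$ and $G_{-\rho_0}+\beta S_-$ have the same $U$-marginals, and
$$\int\langle v,x\rangle^{2k}\,dS_\pm\lesssim\kappa^{2k}.\tag{4}$$

Now set
$$\eta=\min\{1,2\kappa\epsilon\},\qquad\beta=\frac{\epsilon}{(1-\epsilon)\eta}\le1,\qquad R=\eta^{-1/(2k)}.$$
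Writing a superscript $R$ for dilation by $R$, let
$$P_\pm=(1-\eta)\gamma+\eta\,G^R_{\pm\rho_0},\qquad Q_\pm=S_\pm^R.$$
The mixtures $(1-\epsilon)P_\pm+\epsilon Q_\pm$ have the same $U$-marginals. The means of $G_{\pm\rho_0}$ are opposite and have norm $\asymp\kappa\beta\asymp\max\{1,\kappa\epsilon\}$. So the means of $P_\pm$ are opposite and have norm $\asymp\eta R\max\{1,\kappa\epsilon\}\asymp\Phi(\epsilon)$.

It remains to check regularity. If $\eta=1$, then $P_\pm=G_{\pm\rho_0}$. If $\eta<1$, the means of $G_{\pm\rho_0}$ have norm $\lesssim1$, so the directional $2k$-th moments of $P_\pm$ are $\lesssim1+\eta R^{2k}=2$. Each component has covariance $\succeq I/2$, and hence so does the mixture.

**The bound $\Psi$.** If $\kappa=1$ then $\Psi\le\Phi$, so assume $\kappa>1$. Put
$$q=\frac\epsilon{4D^2},\qquad R=q^{-1/(2k)},\qquad\chi(x)=e^{Rx-R^2/2}-1,$$
so that $\|\chi\|^2\le e^{R^2}$. For $\rho\in[0,1]$, now let $G_\rho=\prod_i(1+\rho\chi(x_{j_i}))\gamma$. Coordinate $j_i$ has law $(1-\rho)\mathcal N(0,1)+\rho\mathcal N(R,1)$. Thus $G_0$ and $G_q$ are regular, and their means are at distance $\sqrt s\,qR\asymp\Psi(\epsilon)$.

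Markov's inequality states that $|h'|\le2D^2\sup|h|$ for polynomials of degree at most $D$ on $[0,1]$. By duality, some signed measure $\nu$ on $[0,1]$ of total variation at most $\epsilon/2$ represents $h(q)-h(0)$ on these polynomials. Expanding as before,
$$G_q-G_0=\int G_\rho\,d\nu+r\gamma,\qquad r=\sum_{|T|>D}c_{|T|}X_{I(T)},\qquad|c_m|\le\epsilon.$$
There are at most $s^m$ sets $T$ of size $m$. By Cauchy–Schwarz and (3),
$$\mathbb E\|\Pi r\|\le\epsilon\sum_{m>D}\Big(se^{R^2}\sqrt{2e/B}\Big)^{m/2}.$$
Since $R^2\lesssim(\ell^2/\epsilon)^{1/k}$, condition (1) makes the bracket at most $1/9$. So $\|\Pi r\|\le\epsilon/2$ for some choice of positions.

The measure $Z=\int G_\rho\,d\nu+(\Pi r)\gamma$ then has total variation at most $\epsilon$ and the same $U$-marginals as $G_q-G_0$. Take $P_+=G_q$ and $P_-=G_0$, and let $\epsilon Q_\pm$ be $(1-\epsilon)Z^\mp$ plus a common mass at the origin. The better of the two constructions gives $\Phi+\Psi$. ∎

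### A.2 Proof of Theorem 2

Use the construction for $\Phi$ with $\epsilon=ca/\log(e\kappa)$, and write $M_\pm=(1-\epsilon)P_\pm+\epsilon Q_\pm$. Let $\check Q_\pm$ be the reflection of $Q_\pm$ through the origin, and put
$$\epsilon'=\frac{\epsilon}{2\kappa^{2k}},\qquad\widetilde P_\pm=(1-2\epsilon')P_\pm+\epsilon'Q_\pm+\epsilon'\check Q_\pm .$$
The means $(1-2\epsilon')\mu(P_\pm)$ are $s$-sparse and at distance $\gtrsim\Phi(\epsilon)$. The covariances are $\succeq I/4$. By (4) and $\|\mu(P_\pm)\|_2\lesssim\kappa$, the directional $2k$-th moments about $\mu(P_\pm)$ are $\lesssim1+\epsilon'(R\kappa)^{2k}\le1+\epsilon/\eta\le2$. Hence $\widetilde P_\pm$ are regular.

Comparing mixture weights, for small $c$,
$$\mathrm{KL}(M_\pm\|\widetilde P_\pm)\le(1-\epsilon)\log\frac{1-\epsilon}{1-2\epsilon'}+\epsilon\log\frac\epsilon{\epsilon'}\le\epsilon\log(2\kappa^{2k})\le\frac a4 .$$

On the common $U$-marginals of $M_\pm$, the output of the estimator is at distance $\gtrsim\Phi(\epsilon)$ from one of the two means, say that of $\widetilde P_+$. Let $E$ be the event that these marginals form a $\tau$-accurate input. By Glivenko–Cantelli, $M_+^n(E)\ge1/2$ for large $n$. The data-processing inequality gives
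$$\frac{na}4\ge M_+^n(E)\log\frac1{\widetilde P_+^n(E)}-\log2 .$$
Thus $\widetilde P_+^n(E)\ge e^{-an/2}/4>\delta$ for large $n$. ∎

### A.3 Proof of Theorem 3

Generate the sample by drawing $n$ clean points from $P$ and replacing each with probability $\epsilon$. With probability at least $1-\delta/4$, at most $Cn\alpha$ points are replaced.

**Initialization.** By the Chebyshev and Hoeffding inequalities, with probability at least $1-pe^{-n/128}\ge1-\delta/4$, in each coordinate $j$ at most $n/8$ clean points are farther than $4$ from $\mu_j$. For small $\alpha$, every input median is then within $4$ of $\mu_j$. Hence $\mu\in\Theta$ and $\|\theta_0-\mu\|_2\le8\sqrt{2s}\le\Delta_0$.

We show by induction that $\|\theta_t-\mu\|_2\le\Delta_t$. If this holds at step $t$, then $\bar\theta_t$ belongs to the deterministic set
$$\mathcal G_t=\{\theta\in(\Delta_t/\sqrt s)\mathbb Z^p:\ \theta\text{ is }s\text{-sparse},\ \|\theta-\mu\|_2\le2\Delta_t,\ \|\theta-\mu\|_\infty\le20\}.$$
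A volume bound on each support gives $|\mathcal G_t|\le\binom psC^s$.

**Controlling the bias.** Fix $t$ with $\Delta_t>\Delta$, a point $\theta\in\mathcal G_t$ and $v\in V$. Let $Y=\lambda_t(x-\theta)$ with $x\sim P$. Apply Lemma 1 with $\lambda=C\lambda_t$ and $A=2\lambda_t\Delta_t$. Since $\Gamma\lambda_t^{2k}\le\alpha$ and $\lambda_t\max\{\Delta_t,\kappa\}\le c_0$,
$$\mathcal E:=\mathbb E|f_v(Y)-\langle v',Y\rangle|\lesssim\alpha+c_0\lambda_t\Delta_t .$$
Also $|\mathbb E\langle v',Y\rangle-\lambda_t\langle v,\mu-\theta\rangle|\le\lambda_t\Delta_t/50$. Because $f_v$ is bounded, $\mathbb Ef_v(Y)^2\lesssim\lambda_t^2(1+\Delta_t)^2+\mathcal E$.

**Controlling the deviation.** Let $z_t=\alpha_0+n^{-1}\log(\Delta_t/\Delta)$. Apply Bernstein's inequality and a union bound over $\mathcal G_t\times V$. Except with probability $\delta\Delta/(4\Delta_t)$, every clean sample average of $f_v(Y)$ is within
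$$C\big(\lambda_t(1+\Delta_t)\sqrt{z_t}+\mathcal E+z_t\big)$$
of its mean. These failure probabilities sum to at most $\delta/2$.

The replaced points change each average by $O(\alpha)$. By integration by parts and the variation bound, the tolerance changes it by at most $\alpha$. Therefore
$$|m_v-\langle v,\mu\rangle|\le\frac{\Delta_t}{50}+C\Big[(c_0+\sqrt{z_t})\Delta_t+\frac{\alpha+z_t}{c_0}\Delta_t+\sqrt{z_t}+\frac{\alpha+z_t}{\lambda_*}\Big].$$

Since $n\alpha_0\ge1$, we have $z_t\le\alpha_0\Delta_t/\Delta$. So the last two terms in the bracket total at most $3\Delta_t/C_1$. Moreover $z_t\le\alpha+n^{-1}\log(12\sqrt n)$ and $n\ge1/\alpha$, so $z_t$ is small when $\alpha$ is. Choose $c_0$ small, then $C_1$ large, then the bound $c$ on $\alpha$ small. The right side is then at most $\Delta_t/8$.

**Contraction.** The vector $\theta_{t+1}-\mu$ is $2s$-sparse and $\mu\in\Theta$. By the cover property and the definition of $\theta_{t+1}$,
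$$\|\theta_{t+1}-\mu\|_2\le2\max_{v\in V}|\langle v,\theta_{t+1}-\mu\rangle|\le4\max_{v\in V}|m_v-\langle v,\mu\rangle|\le\Delta_{t+1}.$$
The output thus has error at most $\Delta$. Finally,
$$\alpha/\lambda_*\lesssim\Gamma^{\frac1{2k}}\alpha^{1-\frac1{2k}}+\kappa\alpha\lesssim\Phi(\alpha)+\Psi(\alpha)\,\mathbb I\{s<p\}.\qquad∎$$

### A.4 Proofs of Corollaries 1 and 2

Since $\sqrt s\log(ep/s)\gtrsim\log(2p)$, the budget $N=(ep/s)^{C\sqrt s}$ is allowed in Theorem 3. It gives $\kappa=1$ and $\Psi\le\Phi$. For the converse, Theorem 1 gives $\sqrt\kappa\le\kappa^{1-1/(2k)}\lesssim K$. This proves Corollary 1.

For Corollary 2, run Algorithm 1 on the population marginals with $\delta=1/4$ and $n$ so large that $\alpha_0\le\epsilon^2$. By the Dvoretzky–Kiefer–Wolfowitz inequality, for large $n$ this input is $(\alpha/N)$-accurate with probability above $1/2$, uniformly in $P$ and $Q$. The output is deterministic, so it obeys Theorem 3. Hence $\mathrm{Bias}_N\lesssim\Phi(\epsilon)+\Psi(\epsilon)\mathbb I\{s<p\}$. The table follows from Theorem 1 and
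$$\Psi(\epsilon)=(\kappa\ell^{2-2k})^{\frac1{2k}}(\kappa\epsilon)^{1-\frac1{2k}}\le\kappa\,\epsilon^{1-\frac1{2k}}.\qquad∎$$

## B Additional Proofs

### B.1 Proof of Lemma 1

We first build the functions as averages of ridge functions and then sample the directions. Call $(g_v)_{v\in V}$ a *ridge mixture of size $M\ge2$* if, on one probability space,
$$g_v(y)=\mathbb E\big[K_v\,\psi(\langle\xi,y\rangle)\big],\qquad\mathbb EK_v^2\le M^2,\qquad\mathbb E\|\xi\|_2^{8k}\le M^{8k}.$$
The random vector $\xi$ and random smooth function $\psi$ must not depend on $v$. We require that $\psi$ takes at most $M$ values, and that its derivatives of orders $0,\dots,2k$ have supremum and total variation at most $M$.

**Lemma 4.** *For a ridge mixture of size $M$ there are a set $U$ of at most $(Mp)^C$ directions and $U$-ridge sums $\widehat g_v$ of variation at most $(Mp)^C$, such that all partial derivatives of $\widehat g_v-g_v$ of orders $0,\dots,2k$ are bounded by $p^{-2k}/100$ on $\mathbb R^p$.*

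**Lemma 5.** *For each integer $L\ge2$ there are a ridge mixture $(g_v)$ of size at most $Cp(ep/s)^{CL}$ and seminorms $b_v$ with*
$$\|b_v(Y)\|_{L^{2k}}\le\frac{\sqrt{2s}}L\max_j\|Y_j\|_{L^{2k}}$$
*for every random vector $Y$, such that the following hold. Write $a=\langle v,y\rangle$, $b=b_v(y)$ and $\beta=L^{2-2k}b^{2k}\,\mathbb I\{s<p\}$.*

*(i) $|g_v(y)|\lesssim\min\{1,|a|+\beta\}$.*

*(ii) Some polynomial $T_v$ of degree at most $2k-1$, with linear part $\langle v,y\rangle$, satisfies $|g_v(y)-T_v(y)|\lesssim|a|(|a|+b)^{2k-1}+\beta$ whenever $|a|+b\le1$.*

Apply both lemmas with $L=2+\lfloor c\ell\rfloor\asymp\ell$. Since $(ep/s)^\ell\le N$, for small $c$ we have $(Mp)^C\le(2p)^{C'}\sqrt N$. When $N$ is a large enough power of $2p$, this leaves room for the coordinate axes and for constant factors in the variation.

Solve the Vandermonde system $\sum_{l=1}^{2k}r_l\,l^j=\mathbb I\{j=1\}$ for $0\le j\le2k-1$, and put $\mathcal Rg(y)=\sum_lr_l\,g(ly)$. This is Richardson extrapolation: it maps a polynomial of degree at most $2k-1$ to its linear part. For every $y$,
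$$|\mathcal Rg_v(y)-a|\lesssim|a|(|a|+b)^{2k-1}+\beta.\tag{5}$$
This follows from (ii) if $2k(|a|+b)\le1$, and from (i) otherwise.

Set $f_v=\mathcal R\widehat g_v$ and $v'=v+\nabla(\widehat g_v-g_v)(0)$. Then $|f_v|\lesssim1$ and $\|v'-v\|_1\le1/100$. By Taylor's theorem,
$$|f_v(y)-\mathcal Rg_v(y)-\langle v'-v,y\rangle|\lesssim p^{-2k}\|y\|_1^{2k}.$$
Combine this with (5) at $y=Y$ and apply Hölder's inequality:
$$\mathbb E|f_v(Y)-\langle v',Y\rangle|\lesssim(\lambda+A)(A+\kappa\lambda)^{2k-1}+\ell^{2-2k}(\kappa\lambda)^{2k}\,\mathbb I\{s<p\}+\lambda^{2k}.$$
Since $\lambda A^{2k-1}\le\lambda^{2k}+A^{2k}$, this is the stated bound. ∎

### B.2 Proof of Lemma 4

Replace $K_v$ by $\bar K_v=K_v\,\mathbb I\{|K_v|\le T,\ \|\xi\|_2\le T\}$. The discarded event has probability at most $2M^2/T^2$. By Hölder's inequality with exponents $2,4,4$, each derivative of $g_v$ of order at most $2k$ changes by $\lesssim M^{2k+2}\sqrt{M/T}$. This is at most $p^{-2k}/200$ for $T=(Mp)^{C'}$.

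Draw $m$ independent copies of $(\xi,\psi,(\bar K_v)_v)$, and let $\widehat g_v(y)$ be the empirical average of $\bar K_v\psi(\langle\xi,y\rangle)$. It is a ridge sum along the sampled directions, with variation at most $TM$.

Fix $v$, a multi-index $\mathbf j$ with $|\mathbf j|\le2k$, and a value $\psi_0$ of $\psi$. The weight $W=\bar K_v\,\xi^{\mathbf j}\,\mathbb I\{\psi=\psi_0\}$ is bounded by $T^{2k+1}$. Halfspaces have VC dimension $p+1$. By the VC maximal inequality and bounded differences, with probability at least $1-e^{-x}$,
$$\sup_{y\in\mathbb R^p,\,r\in\mathbb R}\big|(\mathbb E_m-\mathbb E)\,W\,\mathbb I\{\langle\xi,y\rangle>r\}\big|\lesssim T^{2k+1}\sqrt{(p+x)/m},$$
where $\mathbb E_m$ is the empirical average. For $x=C(p+M)$, this holds for all $(v,\mathbf j,\psi_0)$ at once with positive probability.

Each derivative of $\psi_0$ of order at most $2k$ is a constant plus a signed mixture of threshold functions, with total weight at most $2M$. Summing over $\psi_0$, the sampling error in each derivative is $\lesssim M^2T^{2k+1}\sqrt{(p+M)/m}$. This is at most $p^{-2k}/200$ for $m=\lfloor(Mp)^C\rfloor$. ∎

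### B.3 Proof of Lemma 5 for $s=p$

Take $b_v(y)=\|y\|_2/L$ and $g_v(y)=\sin(a/\sqrt{1+b^2})$. The moment bound on $b_v$ follows from Minkowski's inequality, and (i) is immediate. The ratio $g_v/a$ extends to a smooth function of $(a,b)$ that is even in $b$ and equals $1$ at the origin. Its Taylor expansion to degree $2k-2$ gives (ii).

Let $Z\sim\mathcal N(0,I_p)$ and $Z_0\sim\mathcal N(0,1)$ be independent. Put $\xi=Z/L$ and $\psi(x)=\mathbb E\,\mathrm{sign}(x+Z_0)$. The Gaussians $\langle v,Z\rangle$ and $\langle\xi,y\rangle+Z_0$ have correlation $\rho=a/(L\sqrt{1+b^2})$. Hence
$$\mathbb E\big[h_d(\langle v,Z\rangle)\,\psi(\langle\xi,y\rangle)\big]=\sigma_d\,\rho^d,$$
where $\sigma_d$ is the $d$-th Hermite coefficient of the sign function. For odd $d$,
$$\sigma_d^2=\frac{2}{\pi d\,2^{d-1}}\binom{d-1}{(d-1)/2}\ge\frac2{\pi d^2}.$$
Therefore
$$K_v=\sum_{d\text{ odd}}\frac{(-1)^{(d-1)/2}L^d}{d!\,\sigma_d}\,h_d(\langle v,Z\rangle)$$
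has $L^2$ norm at most $2Le^L$, and $\mathbb E[K_v\psi(\langle\xi,y\rangle)]=\sin(L\rho)=g_v(y)$. ∎

### B.4 Proof of Lemma 5 for $s<p$

The previous construction would need a new Gaussian direction on every support. Here we use directions with only $O(L)$ nonzero entries.

**Construction.** Since $\|v\|_1\le\sqrt{2s}$, there is a law $\pi_v$ on $\{0,\pm e_1,\dots,\pm e_p\}$ that gives mass $|v_j|/\sqrt{2s}$ to $\mathrm{sign}(v_j)e_j$ and the rest to $0$. For $\mathbf e\sim\pi_v$ put
$$t=\frac{\sqrt{2s}}L\langle\mathbf e,y\rangle,\qquad m_d=\mathbb E\,t^d,\qquad b_v(y)=m_{2k}^{1/(2k)}.$$
Then $a=Lm_1$, and the moment bound on $b_v$ holds by Fubini's theorem.

Let $\zeta=(1+\mathrm it)/(1-\mathrm it)$. For $|z|<1$ let $w=(1-z)/(1+z)$ and
$$\Lambda(z)=\mathbb E\,\frac{1-z\zeta}{1+z\zeta}=\mathbb E\,\frac{w-\mathrm it}{1-\mathrm itw},\qquad H=\frac1\Lambda.$$
Since $|\zeta|=1$, both $\Lambda$ and $H$ have positive real part, and $H(0)=1$. The Schwarz lemma gives $|H(z)|\le(1+|z|)/(1-|z|)$.

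For an integer $J$ depending only on $k$ and fixed below, put
$$S(z)=z\left(\frac{(1+z)(1-z^L)}{2L(1-z)}\right)^J,\qquad\mathcal L[h]=\frac1{2\pi\mathrm i}\oint_{|z|=1-1/L}h(z)\,S(1/z)\,\frac{dz}z .$$
The polynomial $S$ has degree $D=JL+1$ and nonnegative coefficients summing to $1$. So $\mathcal L[h]$ is a weighted average of the Taylor coefficients of $h$ up to order $D$. Also $S'(1)=1+JL/2$. Define
$$g_v(y)=\frac L{4S'(1)}\,\mathrm{Im}\,\mathcal L[H].$$

**Ridge mixture.** We have $\Lambda=1+2\sum_{d\ge1}(-z)^d\,\mathbb E\zeta^d$ and $\zeta=2(1-\mathrm it)^{-1}-1$. Put $\varrho_j=\mathbb E(1-\mathrm it)^{-j}$. The coefficient of $z^d$ in $\Lambda$ is a real combination of $\varrho_0,\dots,\varrho_d$ with total absolute weight at most $2\cdot3^d$. Expanding $H=\sum_j(1-\Lambda)^j$, the weights in $H$ are majorized by the series $(1-3z)/(1-9z)$. Thus
$$\mathcal L[H]=\sum_{\mathbf d}c_{\mathbf d}\,\varrho_{d_1}\cdots\varrho_{d_r},\qquad\|c\|_1=\sum_{\mathbf d}|c_{\mathbf d}|\le9^D.$$
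Here $\mathbf d$ ranges over tuples of positive integers with sum $|\mathbf d|\le D$. The $c_{\mathbf d}$ are real and do not depend on $v$ or $y$. The empty tuple has no imaginary part and can be dropped.

For $\omega\sim\mathrm{Dirichlet}(\mathbf d)$ and real $t_1,\dots,t_r$,
$$\prod_j(1-\mathrm it_j)^{-d_j}=\mathbb E\Big(1-\mathrm i\sum_j\omega_jt_j\Big)^{-|\mathbf d|}.$$
Indeed, the left side is the characteristic function of independent Gamma$(d_j)$ variables. Such a vector equals $\omega$ times an independent Gamma$(|\mathbf d|)$ variable.

Let $\pi_*$ give mass $1/2$ to $0$ and $1/(4p)$ to each $\pm e_j$. Draw $\mathbf d$ with probability $|c_{\mathbf d}|/\|c\|_1$. Then draw $\omega$, and independent $\mathbf e_1,\dots,\mathbf e_r\sim\pi_*$. We obtain $g_v(y)=\mathbb E[K_v\psi(\langle\xi,y\rangle)]$ with
$$\xi=\frac{\sqrt{2s}}L\sum_j\omega_j\mathbf e_j,\qquad\psi(x)=\mathrm{Im}\,(1-\mathrm ix)^{-|\mathbf d|},\qquad K_v=\frac{L\|c\|_1\,\mathrm{sign}(c_{\mathbf d})}{4S'(1)}\prod_j\frac{\pi_v(\mathbf e_j)}{\pi_*(\mathbf e_j)}.$$
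Each likelihood ratio has second moment at most $2+2p/s$, so $\mathbb EK_v^2\le81^D(4p/s)^D$. Also $\|\xi\|_2\le\sqrt{2s}$. The function $\psi$ takes at most $D$ values, and its derivatives of order at most $2k$ have supremum and variation $\lesssim D^{2k+1}$. The mixture therefore has the stated size.

**Two properties of $\mathcal L$.** On the contour, put $X=2L|w|$, so that $X\ge L|1-z|\ge1$. There $\mathrm{Re}\,w=(1-|z|^2)/|1+z|^2\ge1/(4L)$, and
$$|H|\le2L,\qquad\frac1{|w|}\le2L,\qquad\frac1{|1-\mathrm itw|}\le\frac{|w|}{\mathrm{Re}\,w}\le2X,\qquad|S(1/z)|\le2\Big(\frac5X\Big)^J.$$
The average of $|1-z|^{-2}$ over the contour is $(1-|z|^2)^{-1}\le L$. Hence
$$|h|\le LX^{J-2}\text{ on the contour}\quad\Longrightarrow\quad|\mathcal L[h]|\lesssim1.\tag{6}$$
Next, for $0\le j\le J$, the function $w^jS(1/z)/z$ has no pole outside the contour, because $S$ vanishes to order at least $J$ at $-1$. It is $O(|z|^{-2})$ at infinity, because $S(0)=0$. Therefore
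$$\mathcal L[w^j]=0\qquad(0\le j\le J).\tag{7}$$

**Expansion of $H$.** By (6), $|g_v|\lesssim1$. For the rest of (i), and for (ii), we may thus assume $|a|\le1$ and $\beta\le1$. Direct calculation gives
$$\frac\Lambda w=1-\mathrm i(1-w^2)\frac{m_1}w+(1-w^2)\,\mathbb E\frac{t^2}{1-\mathrm itw}.$$
Let $q=m_2$ if $k\ge2$, and $q=0$ if $k=1$. Expanding the last denominator gives $\Lambda/w=1+q+A+W+E$, where
$$A=-\mathrm i(1-w^2)\frac a{Lw},\qquad W=(1-w^2)\sum_{d=2}^{2k-1}(\mathrm iw)^{d-2}m_d-q,$$
$$E=(1-w^2)(\mathrm iw)^{2k-2}\,\mathbb E\frac{t^{2k}}{1-\mathrm itw}.$$
Note that $W$ is a polynomial in $w$ that vanishes at $w=0$.

Write $h\prec h'$ if $|h|\le CX^Ch'$ on the contour, with $C$ depending on $k$ but not on $J$. Then $w\prec1/L$, $A\prec|a|$ and $E\prec\beta$.

To bound $W$, let $3\le d\le2k-1$ and $\vartheta=(d-2)/(2k-2)$. Hölder's inequality gives
$$L^{2-d}|m_d|\le q^{1-\vartheta}\beta^\vartheta\le(1+q)\beta^{1/(2k)}.$$
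The remaining term of $W$ is $-w^2q$, and $L^{-2}q/(1+q)\le L^{-2}b\le\beta^{1/(2k)}$. Thus $W/(1+q)\prec\beta^{1/(2k)}$.

With $F=(A+W+E)/(1+q)$, we have the exact identity
$$H=\frac1{w(1+q)}\sum_{j<2k}(-F)^j+F^{2k}H.$$
The last term is $\prec L(a^{2k}+\beta)$. After the powers are multiplied out, every term containing $E$ is $\prec L\beta$. Hence
$$H=\sum_{j+l<2k}(-1)^{j+l}\binom{j+l}j\frac{A^jW^l}{w(1+q)^{j+l+1}}+H_0,\qquad H_0\prec L(a^{2k}+\beta).\tag{8}$$

Fix $J\ge4k^2$ so that $J-2$ exceeds every exponent of $X$ used in this proof, and apply $\mathrm{Im}\,\mathcal L$ to (8).

- By (6), $H_0$ contributes $O(a^{2k}+\beta)$.
- The term $j=l=0$ has real Taylor coefficients and contributes nothing.
- The terms with $j=0$ and $l\ge1$ are polynomials in $w$ of degree at most $J$. By (7), they contribute nothing.
- Each term with $j\ge1$ is $\prec L|a|$ and contributes $O(|a|)$.

This proves (i).

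For (ii), suppose $|a|+b\le1$ and $j\ge1$. The function $A^jW^l/w$ is a polynomial in $(a,m_2,\dots,m_{2k-1})$ that is divisible by $a$. Its coefficients are functions of $z$ that are $\prec L$ and do not depend on $y$. By (6), its image under $\mathcal L$ is such a polynomial with $O(1)$ coefficients.

Replace $(1+q)^{-j-l-1}$ by its Taylor polynomial of degree $k-1$ in $q$. This costs $O(|a|b^{2k})$. Then discard all monomials of degree at least $2k$ in $y$. Since $m_d$ is homogeneous of degree $d$ in $y$ and $|m_d|\le b^d$, each costs $O(|a|(|a|+b)^{2k-1})$.

What remains is a polynomial in $y$ of degree at most $2k-1$. Its linear part comes only from $j=1$, $l=0$, and equals
$$\mathrm{Im}\,\mathcal L\Big[-\frac Aw\Big]=m_1\,\mathcal L\Big[\frac{4z}{(1-z)^2}\Big]=4S'(1)\,m_1 .$$
Multiplying by $L/(4S'(1))$ gives $Lm_1=\langle v,y\rangle$, which proves (ii). ∎
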